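# When can a pre-test estimator dominate least squares? A power criterion for convex tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear Gaussian regression model with known noise covariance, we study estimators that equal zero whenever a prescribed test accepts the hypothesis $\beta=0$. Such an estimator can dominate least squares (LS) only if the loss of the zero estimate, multiplied by the probability of acceptance, never exceeds the risk of LS. We show that for every test with a convex acceptance region and size at most 0.05, this condition is also sufficient up to an absolute constant factor. The result holds for every full-rank design and every quadratic loss, and the factor tends to 1 as the size tends to 0. Domination is achieved by one explicit estimator, which averages the classical pre-test rule over subsamples of random size and does not depend on the loss. For the chi-square test of fixed size at most 0.05 on $m$ parameters, the effective dimension needed for domination is of exact order $\sqrt m$. Pointwise use of Stein's unbiased risk estimate requires more than $m/2$. The construction also yields a subset selection rule that dominates LS when the effective dimension is large enough.

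*Keywords:* Pre-test estimators; Dominating estimators; Effective dimension; Subsampling; Gaussian inequalities

## 1. Introduction

Estimation of a deterministic vector $\beta\in\mathbb R^m$ from observations $y=X\beta+e$ with Gaussian noise is usually carried out by least squares (LS). Since James and Stein (1961) it has been known that for $m\ge3$ the mean-squared error (MSE) of LS can be lowered at all values of $\beta$ at once. An estimator whose risk is never larger than that of LS, and is sometimes smaller, is said to dominate it. Dominating estimators for general designs were developed by Bock (1975), Berger (1976) and Tan (2015), among others. Brown (1975) studied domination for several losses simultaneously.

In applications, however, one often begins by testing a restriction such as $\beta=0$, imposing it if it is accepted and using LS otherwise (Bancroft, 1944; Judge and Bock, 1978). This pre-test estimator does not dominate LS. Sclove et al. (1972) improved it by applying James–Stein shrinkage after rejection, and Imai et al. (2017) gave minimax competitors in multi-sample problems. Zhou and Hwang (2005) and Maruyama (2014) constructed dominating thresholding rules for orthogonal designs.

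Closest to our work, Eldar and Chernoi (2008) obtained a discontinuous estimator that vanishes when the chi-square statistic is at most 4. It dominates LS when the effective dimension $d$ is at least 4, and they asked whether a better threshold can be chosen. In these dominance results the region on which the estimate vanishes is dictated by the shrinkage formula.

Here we let the user choose the test, and ask whether the estimate can be defined after rejection so that LS is dominated. There is one evident obstruction. The error committed on acceptance cannot be undone, so the quantity

$$\kappa=\sup_\beta\ \frac{P_\beta(\text{accept})\times(\text{loss of the estimate }0\text{ at }\beta)}{\text{risk of LS}}$$

must not exceed 1.

Our main result is that, for tests with a convex acceptance region and size $\alpha\le0.05$, this is the only obstruction up to a constant. We attach to each test one estimator, which vanishes on acceptance and has the following properties.

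- It dominates LS for every quadratic loss with $\kappa\le1/60$.
- It also dominates the classical pre-test estimator when $\kappa$ is below an absolute constant.
- If $\alpha$ is below an absolute constant, it dominates LS as soon as the test has power above $1/2$ wherever the estimate $0$ is worse than LS. Consequently, as $\alpha\to0$, the condition $\kappa\le1-o(1)$ is sufficient.

The last property justifies, at small sizes, the proposal of Toro-Vizcarrondo and Wallace (1968) and Wallace (1972) that a pre-test should ask whether the restriction reduces the MSE. It also settles the threshold question when $d/\sqrt m\to\infty$: the largest chi-square threshold compatible with domination is $m+(1+o(1))d$. Bock's estimator allows $2(d-2)$.

The estimator applies the pre-test to a fraction of the data, applies LS to the rest, and averages over the fraction. Splitting a Gaussian observation by adding noise is a known device (Rasines and Young, 2023; Leiner et al., 2025). It is also known that resampling a pre-test turns it into a shrinkage rule (Bühlmann and Yu, 2002; Stock and Watson, 2012). To our knowledge, it has not been observed that averaging over the subsample size produces exact domination. The proofs use Gaussian isoperimetric inequalities in place of Stein's identity. Our constants are conservative, and the results give no new guarantee when $d$ is small.

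Section 2 formulates the problem and Section 3 defines the estimator. The dominance theorems are in Section 4, and Section 5 applies them to the chi-square test and to subset selection.

Throughout, $(\cdot)'$ is the transpose, $\|\cdot\|$ is the Euclidean norm, $1_A$ is the indicator of $A$, and $a_+=\max(a,0)$. The standard normal distribution function is $\Phi$, and $Z\sim\mathcal N(0,I_m)$. We write $F_m(c;\lambda)=P(\|\theta+Z\|^2\le c)$, where $\|\theta\|^2=\lambda$. The letters $C,C_1$ denote positive absolute constants, and $C$ may change from line to line.

## 2. Pre-test estimators and their completions

Let $y=X\beta+e$, where $X$ has full column rank $m$ and $e\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known and positive definite. The LS estimate $\hat\beta_{\rm LS}$ is sufficient and has covariance $Q=(X'\Sigma^{-1}X)^{-1}$. We work with

$$x=Q^{-1/2}\hat\beta_{\rm LS}=\theta+Z,\qquad \theta=Q^{-1/2}\beta .$$

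An estimate $\delta$ of $\theta$ corresponds to $\hat\beta=Q^{1/2}\delta$.

Consider the loss $(\hat\beta-\beta)'T(\hat\beta-\beta)$, where $T\ne0$ is positive semidefinite. Dividing by the risk of LS, we obtain

$$R(\delta,\theta)=E\|\delta-\theta\|_W^2,\qquad \|v\|_W^2=v'Wv,\qquad W=\frac{Q^{1/2}TQ^{1/2}}{\operatorname{tr}(TQ)} .$$

Thus $\operatorname{tr}W=1$ and LS has risk 1. The effective dimension is $d=1/\sigma_{\max}(W)\le m$, where $\sigma_{\max}$ is the largest eigenvalue. For the ordinary MSE, $T=I$, this is $\operatorname{tr}(Q)/\sigma_{\max}(Q)$. For the prediction loss, $T=Q^{-1}$, it is $m$. With $\varepsilon=d^{-1/2}$ we have

$$\operatorname{Var}\|Z\|_W^2=2\operatorname{tr}(W^2)\le2\varepsilon^2,\qquad \|W\theta\|\le\varepsilon\|\theta\|_W. \tag{1}$$

A test is given by a Borel acceptance region $A\subset\mathbb R^m$, and we put $p(\theta)=P_\theta(x\in A)$. Let $\delta_0(x)$ be the estimate used on acceptance, a Borel function of at most polynomial growth. The classical pre-test estimator $\delta_{\rm PT}$ equals $\delta_0(x)$ on $A$ and $x$ elsewhere. We call any estimator that equals $\delta_0$ on $A$ a *completion* of the test.

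The risk of every completion is at least

$$L(\theta)=E_\theta\{1_A(x)\|\delta_0(x)-\theta\|_W^2\}. \tag{2}$$

The gain of the classical rule over LS is

$$\Gamma(\theta)=1-R(\delta_{\rm PT},\theta)=E\{1_A(\theta+Z)\|Z\|_W^2\}-L(\theta). \tag{3}$$

Our main case is the hypothesis $\theta=0$, with $\delta_0=0$ and size $\alpha=1-p(0)$. We then define

$$\kappa=\sup_\theta p(\theta)\|\theta\|_W^2,\qquad \rho=\sup\{\|\theta\|_W:\ p(\theta)\ge\tfrac12\}. \tag{4}$$

The estimate $0$ is worse than LS exactly when $\|\theta\|_W>1$. Hence $\rho\le1$ means that the power exceeds $1/2$ at all such points.

We call the test *convex* if $A$ is convex. Examples are the chi-square test, the test based on the largest standardized coefficient, and the test that accepts when the lasso solution is zero. For every test of $\theta=0$ there is a convex test of the same size that is everywhere at least as powerful (Birnbaum, 1955; Matthes and Truax, 1967). In particular, all admissible tests are covered.

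## 3. The subsampled pre-test estimator

Let $\xi\sim\mathcal N(0,I_m)$ be independent of $x$. For $0\le u\le1$ put

$$x_u=\sqrt u\,x+\sqrt{1-u}\,\xi,\qquad \tilde x_u=\sqrt{1-u}\,x-\sqrt u\,\xi .$$

These vectors are independent and Gaussian, with identity covariance and means $\sqrt u\,\theta$ and $\sqrt{1-u}\,\theta$. They behave as the standardized LS estimates from a fraction $u$ of a sample and from the remainder, and $x=\sqrt u\,x_u+\sqrt{1-u}\,\tilde x_u$. Applying the pre-test to the first part only gives

$$\delta^{(u)}=\sqrt u\,\delta_{\rm PT}(x_u)+\sqrt{1-u}\,\tilde x_u .$$

Let $U$ be uniform on $[0,1]$ and independent of $(x,\xi)$. The subsampled pre-test (SPT) estimator is

$$\delta_{\rm SPT}(x)=E\{\delta^*\mid x\},\qquad
\delta^*=\begin{cases}\delta_0(x),&x\in A,\\ \delta^{(U)},&x\notin A.\end{cases} \tag{5}$$

It is a completion of the test, and it does not involve $W$. When $\delta_0=0$,

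$$\delta_{\rm SPT}(x)=1_{A^c}(x)\Big(x-\int_0^1\sqrt u\,E\{1_A(x_u)x_u\mid x\}\,du\Big). \tag{6}$$

By Jensen's inequality, $R(\delta_{\rm SPT},\theta)\le R(\delta^*,\theta)$. All our upper bounds on the risk are proved for $\delta^*$. They therefore also hold when the expectation in (5) is replaced by an average of finitely many draws.

**Proposition 1.** *For every $A$, $\delta_0$, $W$ and $\theta$,*

$$1-R(\delta^*,\theta)\ge\int_0^1u\,\Gamma(\sqrt u\,\theta)\,du-L(\theta). \tag{7}$$

**Proof.** Write

$$\delta^{(u)}-\theta=\sqrt u\,\big(\delta_{\rm PT}(x_u)-\sqrt u\,\theta\big)+\sqrt{1-u}\,\big(\tilde x_u-\sqrt{1-u}\,\theta\big).$$

The two terms are independent, and the second has mean zero. Hence

$$R(\delta^{(u)},\theta)=uR(\delta_{\rm PT},\sqrt u\,\theta)+1-u=1-u\,\Gamma(\sqrt u\,\theta).$$

The loss of $\delta^*$ is at most the loss of $\delta^{(U)}$ plus $1_A(x)\|\delta_0(x)-\theta\|_W^2$. Taking expectations gives (7). □

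To interpret (7), note that however large $\theta$ is, a small enough subsample cannot distinguish it from $0$. The gain of the pre-test near the origin is thereby passed on to every point of the parameter space.

## 4. LS domination of the subsampled pre-test estimator

We begin with a sufficient condition that applies to any test and any $\delta_0$. The function $D$ below plays the role of a distance from the hypothesis.

**Theorem 1.** *Let $D:\mathbb R^m\to[0,\infty)$ satisfy $D(t\theta)=tD(\theta)$ for $t\ge0$. Suppose that, for some $\nu\in(0,1]$ and $\ell>0$,*

$$\int_0^12u\,p(\sqrt u\,\theta)\,du\ge\nu\quad\text{whenever }D(\theta)\le1, \tag{8}$$

$$L(\theta)\le\ell\,\min\{1,D(\theta)^{-6}\}\quad\text{for all }\theta. \tag{9}$$

*If $g=\nu-\varepsilon\sqrt{2\nu(1-\nu)}-3\ell$ is positive, then for all $\theta$,*

$$R(\delta_{\rm SPT},\theta)\le1-\frac{g}{2\max\{1,D(\theta)^4\}} .$$

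**Proof.** By (3), the right side of (7) is $N(\theta)-M(\theta)$, where

$$N(\theta)=\int_0^1uE\{1_A(\sqrt u\,\theta+Z)\|Z\|_W^2\}\,du,\qquad M(\theta)=\int_0^1uL(\sqrt u\,\theta)\,du+L(\theta).$$

Suppose first that $D(\theta)\le1$. Then $M(\theta)\le3\ell/2$. Let $V$ have density $2u$ on $[0,1]$ and be independent of $Z$. By (8), the event $\{\sqrt V\theta+Z\in A\}$ has probability $\nu_1\ge\nu$. Applying the Cauchy–Schwarz inequality to the covariance of its indicator with $\|Z\|_W^2$, and using (1), we get

$$2N(\theta)\ge f(\nu_1),\qquad f(w)=w-\varepsilon\sqrt{2w(1-w)} .$$

The function $f$ is convex, with $f(0)=0$ and $f(\nu)>0$. Therefore $f(\nu_1)\ge f(\nu)$, and $N(\theta)-M(\theta)\ge g/2$.

Now let $D(\theta)=t>1$ and $\theta_1=\theta/t$. The substitution $u=s^2/t^2$ gives

$$t^4N(\theta)=2\int_0^ts^3E\{1_A(s\theta_1+Z)\|Z\|_W^2\}\,ds\ge N(\theta_1)\ge f(\nu)/2 .$$

The same substitution and (9) give

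$$t^4M(\theta)\le2\ell\int_0^1s^3\,ds+2\ell\int_1^ts^{-3}\,ds+\ell t^{-2}=3\ell/2 .$$

Hence $N(\theta)-M(\theta)\ge g/(2t^4)$. □

For the rest of this section $\delta_0=0$, and $A$ is convex with size $0<\alpha\le0.05$. Put

$$z=\Phi^{-1}(1-\alpha)>1.64,\qquad \eta(\theta)=\Phi^{-1}(p(\theta)),\qquad h(\alpha)=\max_{0\le s\le1}s^2\,\Phi(z(1-s)).$$

Note that $1/2\le h(\alpha)\le1$ and that $h(\alpha)\to1$ as $\alpha\to0$. By (B1) and (B2) of Appendix B, $\eta$ is concave and 1-Lipschitz, with $\eta(0)=z$.

**Lemma 1.** *We have $h(\alpha)\rho^2\le\kappa$. Moreover,*

$$\|\theta\|_W^2+\varepsilon^2\eta(\theta)^2\le\rho^2\quad\text{whenever }p(\theta)\ge\tfrac12. \tag{10}$$

*In particular, $\varepsilon\le\rho/z$.*

**Proof.** Let $p(\theta)\ge1/2$. Concavity gives $\eta(s\theta)\ge z(1-s)$ for $0\le s\le1$. Thus $\kappa\ge s^2\|\theta\|_W^2\Phi(z(1-s))$, which proves the first claim.

Let $v$ be a unit eigenvector of $W$ with eigenvalue $\varepsilon^2$, with its sign chosen so that $v'W\theta\ge0$. The Lipschitz property gives $p(\theta+\eta(\theta)v)\ge1/2$. Hence $\rho^2\ge\|\theta+\eta(\theta)v\|_W^2$, which implies (10). The last claim is the case $\theta=0$. □

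We can now state the two main results. Their constants do not depend on the dimension, the design, the loss or the test.

**Theorem 2.** *Consider a convex test of $\theta=0$ with size $0<\alpha\le0.05$.*

*(a) If $\kappa>1$, then no completion dominates LS.*

*(b) If $\kappa\le1/60$, then $R(\delta_{\rm SPT},\theta)<1$ for all $\theta$.*

*(c) There is an absolute constant $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then $R(\delta_{\rm SPT},\theta)<\min\{1,R(\delta_{\rm PT},\theta)\}$ for all $\theta$.*

**Proof.** Part (a) follows from (2), and part (c) is proved in Appendix A.

For (b), the set $K=\{\eta\ge-2\}$ is closed and convex and contains a neighborhood of the origin. We apply Theorem 1 with $D(\theta)=\inf\{t>0:\theta\in tK\}$.

If $D(\theta)\le1$, concavity gives $\eta(\sqrt u\,\theta)\ge1.64-3.64\sqrt u$. Under the density $2u$, the right side has mean $-1.272$. The tangent to $\Phi$ at $-1.272$ lies below $\Phi$ on $[-2,1.64]$. Indeed, $\Phi$ is convex on the negative axis and concave on the positive axis, and the tangent is below $0.62$ at $1.64$. The integral in (8) is therefore at least $\Phi(-1.272)>0.1$.

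If $D(\theta)=t>1$, then $\theta_1=\theta/t$ satisfies $\eta(\theta_1)=-2$, and concavity gives $\eta(\theta)\le-2-3.64(t-1)$. Since $\log\Phi$ is concave, with derivative larger than $2.3$ at $-2$,

$$p(\theta)\le p(\theta_1)e^{-8(t-1)}\le p(\theta_1)t^{-8}.$$

Consequently $L(\theta)\le t^{-6}L(\theta_1)\le\kappa t^{-6}$, and (9) holds with $\ell=\kappa$.

Finally, with $v$ as in Lemma 1, the Lipschitz property gives

$$\kappa\ge L(2v)\ge4\varepsilon^2\Phi(-0.36)>1.43\,\varepsilon^2 .$$

Thus $\varepsilon^2<1/85$. With $\nu=0.1$ we obtain $g\ge0.1-\sqrt{0.18/85}-0.05>0$. □

The next theorem closes the gap between (a) and (b) as $\alpha\to0$.

**Theorem 3.** *There is an absolute constant $\alpha_0\in(0,0.05]$ such that the following holds for every convex test of $\theta=0$ with size $0<\alpha\le\alpha_0$.*

*(a) If $\rho\le1$, and in particular if $\kappa\le h(\alpha)$, then $R(\delta_{\rm SPT},\theta)<1$ for all $\theta$.*

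*(b) If $\rho^2>1/h(\alpha)$, then no completion dominates LS.*

*For no such $\alpha$ can the bound $\rho\le1$ in (a) be replaced by a larger constant, even if other completions are allowed.*

**Proof.** Domination under $\rho\le1$ is proved in Appendix A. The rest of (a), and (b), follow from Lemma 1 and Theorem 2(a).

For the last statement, fix $\alpha$ and $1<\lambda_1<\lambda_2$. Take $W=I/m$, and let $A$ consist of all $x$ with $\|x\|^2\le(1+\lambda_2)m$ and first coordinate at most $z_m$. Here $z_m\to z$ is chosen so that the size is $\alpha$. As $m\to\infty$, Chebyshev's inequality gives $\rho^2\le\lambda_2+o(1)$. At $\theta=(-\sqrt{\lambda_1m},0,\ldots,0)'$ we have $p(\theta)\to1$, so $L(\theta)\to\lambda_1>1$. Since $\lambda_2$ can be arbitrarily close to 1, the claim follows. □

Because $\delta_{\rm SPT}$ does not depend on $W$, it dominates LS simultaneously for all losses that satisfy the stated conditions. Up to the constant, these are all the losses for which any completion could do so, including completions designed for a single loss.

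The sufficient conditions extend to a linear hypothesis on $\beta$. After a translation and a rotation, the hypothesis states that a block $\theta_{(2)}$ of $\theta$ vanishes. Test it using $x_{(2)}$, apply (6) to that block, and leave the other block unchanged. The cross term in the risk vanishes by independence, so only the corresponding diagonal block of $W$ enters, normalized to have trace 1.

## 5. Examples

### 5.1. The chi-square test

Let $A=\{\|x\|^2\le c\}$, where $\|x\|^2=\hat\beta_{\rm LS}'Q^{-1}\hat\beta_{\rm LS}$ is the usual statistic. We have $E\{1_A(\theta+Z)(\theta+Z)\}=F_{m+2}(c;\|\theta\|^2)\,\theta$ (Judge and Bock, 1978). Applying this conditionally in (6) shows that the SPT estimate is $0$ for $\|x\|^2\le c$, and otherwise equals

$$\hat\beta_{\rm SPT}=\Big[1-\int_0^1u\,F_{m+2}\Big(\frac c{1-u};\frac{u\|x\|^2}{1-u}\Big)du\Big]\hat\beta_{\rm LS}.$$

The shrinkage factor is at least $1/2$, so the estimator jumps at the threshold, like that of Eldar and Chernoi (2008).

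**Corollary 1.** *For the chi-square test the following hold.*

*(a) For each size $0<\alpha\le0.05$ there are constants $0<c_\alpha<C_\alpha$, independent of $m$ and $W$, with the following property. If $d<c_\alpha\sqrt m$, no completion dominates LS. If $d\ge C_\alpha\sqrt m$, the SPT estimator dominates both LS and $\delta_{\rm PT}$.*

*(b) For $\alpha=0.05$ and all sufficiently large $m$, no completion dominates LS if $d\le1.1\sqrt m$, and the SPT estimator dominates LS if $d\ge7\sqrt m$.*

*(c) If $d/\sqrt m\to\infty$, the supremum of the thresholds $c$ for which some completion dominates LS is $m+(1+o(1))d$.*

**Proof.** Since $p$ depends only on $\|\theta\|$, we have $\kappa=d^{-1}\sup_\lambda\lambda F_m(c;\lambda)$.

Fix $\alpha$ and put $G_m(s)=F_m(c;s\sqrt{2m})$. By the central limit theorem, $G_m(s)\to\Phi(z-s)$ uniformly on bounded intervals. In particular, the solution $s_m$ of $G_m(s_m)=1/2$ tends to $z$. Concavity of $\eta$ gives $G_m(s)\le\Phi(z(1-\sqrt{s/s_m}))$ for $s\ge s_m$. Hence $s^jG_m(s)\to s^j\Phi(z-s)$ uniformly on $[0,\infty)$ for each $j\ge0$.

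It follows that $\kappa d/\sqrt m$, which is finite and positive for each $m$, has a finite positive limit. Part (a) now follows from Theorem 2.

For $\alpha=0.05$, direct evaluation gives

$$0.83<\max_ss\,\Phi(z-s)<0.84,\qquad \max_ss^4\Phi(z-s)<7.8,\qquad \int_0^12u\,\Phi(z-2.11u)\,du>0.57 .$$

The first bound shows that $\kappa>1$ when $d\le1.1\sqrt m$ and $m$ is large. For the other half of (b), use Theorem 1 with

$$D(\theta)^2=\frac{\|\theta\|^2}{2.11\sqrt{2m}},\qquad \nu=0.55,\qquad \ell=\frac{0.84\sqrt{2m}}d .$$

For large $m$, condition (8) holds by the third bound, and (9) holds because $7.8<0.84\cdot2.11^3$. If $d\ge7\sqrt m$, then $3\ell<0.51$ and $\varepsilon\to0$, so $g>0$.

For (c), fix $0<\gamma<1$ and recall that $\|x\|^2$ has mean $m+\lambda$ and variance $2m+4\lambda$. If $c=m+(1-\gamma)d$, Chebyshev's inequality gives $\alpha\to0$ and $F_m(c;d)\to0$. Since $\|\theta\|_W>1$ implies $\|\theta\|^2>d$, eventually $\rho\le1$, and Theorem 3 applies. If $c\ge m+(1+2\gamma)d$, then $F_m(c;(1+\gamma)d)\to1$, so eventually $\kappa>1$. □

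The usual route to domination is to show that Stein's (1981) unbiased estimate of the risk difference is nonpositive almost everywhere. It cannot yield Corollary 1. For any weakly differentiable completion, this estimate equals $\|x\|_W^2-2$ in the interior of $A$, and nonpositivity forces $c\le2d$. A test of size at most 0.05 has $c>m$, so that method requires $d>m/2$.

### 5.2. Subset selection

Theorem 1 also covers nonconvex hypotheses. Let $\mathcal V$ be the set of all $Q^{-1/2}\beta$ such that $\beta$ has at most $k$ nonzero entries, where $1\le k\le m$. Let $\delta_0(x)$ be a nearest point of $\mathcal V$ to $x$, which corresponds to LS on the best subset of size $k$. We accept the selected model on

$$A=\{\|x-\delta_0(x)\|^2\le m+\tau\},$$

that is, when it raises the weighted residual sum of squares by at most $m+\tau$.

**Corollary 2.** *There is an absolute constant $C$ such that, if $\tau\ge8\sqrt m+k\log(em/k)$ and $d\ge C\tau$, then $R(\delta_{\rm SPT},\theta)<1$ for all $\theta$. Under the same conditions, if $\beta$ has at most $k$ nonzero entries, the SPT estimate equals the best-subset estimate with probability at least $1-e^{-\tau^2/(8m)}$.*

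**Proof.** We may assume $\tau<m$. Take $D(\theta)^2=2\operatorname{dist}(\theta,\mathcal V)^2/\tau$. If $D(\theta)\le1$, then $p(\theta)\ge F_m(m+\tau;\tau/2)\ge3/4$ by Chebyshev's inequality. Thus (8) holds with $\nu=3/4$.

The set $\mathcal V$ is a union of at most $e^\tau$ subspaces of dimension $k$. Enlarge each of them by adjoining $\theta$, and let $G$ be the largest norm of the projections of $Z$ onto the enlarged subspaces. Gaussian concentration and a union bound give $EG^8\le C\tau^4$.

Put $w=\delta_0(x)-\theta$, so that $Z'w\le G\|w\|$. On $A$ we have $\|Z-w\|^2\le m+\tau$, and therefore

$$\|w\|^2\le B:=4G^2+2\tau+2\big|\|Z\|^2-m\big|,\qquad EB^4\le C\tau^4 .$$

Also $\|w\|^2\ge\tau D(\theta)^2/2$, since $\delta_0(x)\in\mathcal V$. Hence

$$L(\theta)\le\frac1d\min\Big\{EB,\ \frac{EB^4}{(\tau D(\theta)^2/2)^3}\Big\}\le\frac{C\tau}d\min\{1,D(\theta)^{-6}\}.$$

Theorem 1 applies once $d/\tau$ exceeds a large enough constant. For $\theta\in\mathcal V$, the rejection probability is at most $P(\|Z\|^2>m+\tau)\le e^{-\tau^2/(8m)}$. □

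Under prediction loss $d=m$, so Corollary 2 places no condition on the correlations among the regressors.

## 6. Conclusion

For a convex test of $\beta=0$ with size at most 0.05, the existence of a pre-test estimator dominating LS is determined, up to a constant factor, by the power function of the test. The criterion becomes exact as the size tends to zero. One estimator attains it for all quadratic losses at once.

Several questions remain. We have not computed $\kappa_0$ or $\alpha_0$, and the value of $\alpha_0$ that our proof yields is far below conventional levels. The best constant at $\alpha=0.05$ is known only to lie between $1/60$ and $1$. It would also be of interest to treat an unknown noise variance.

## Appendix A. Proofs of Theorems 2(c) and 3(a)

Throughout, $A$ is convex, $0<\alpha\le0.05$, $\delta_0=0$ and $\rho\le1$. Put $r=\|\theta\|_W$, $a=1_A(x)$ and $b=1_A(x_U)$, and let

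$$\Delta(\theta)=R(\delta_{\rm PT},\theta)-R(\delta^*,\theta).$$

Then $\delta^*$ improves on $\delta_{\rm PT}$ at $\theta$ if $\Delta>0$, and on LS if $\Gamma+\Delta>0$.

Let $Z_u=x_u-\sqrt u\,\theta$ and $\tilde Z_u=\tilde x_u-\sqrt{1-u}\,\theta$. These are independent standard normal vectors, and $Z=\sqrt uZ_u+\sqrt{1-u}\,\tilde Z_u$. The estimators $\delta^*$ and $\delta_{\rm PT}$ differ only when $a=0$ and $b=1$. In that case their errors are $\sqrt{1-U}\,\tilde Z_U-U\theta$ and $Z$, respectively. Expanding the squares gives

$$\Delta=E\{(1-a)b\,[U(1-Ur^2)+Y_U]\},\qquad \Gamma=p(\theta)(1-r^2)+E\{aY_1\}, \tag{11}$$

where

$$Y_u=u(\|Z_u\|_W^2-1)+2\sqrt{u(1-u)}\,Z_u'W\tilde Z_u+2u\sqrt{1-u}\,\theta'W\tilde Z_u .$$

Each $Y_u$ is a centered quadratic polynomial in $(Z_u,\tilde Z_u)$. The matrix of its quadratic part is the Kronecker product of $W$ with a $2\times2$ matrix whose squared Frobenius norm is $2u-u^2\le1$. By (1) and (B4), uniformly in $u$,

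$$(E|Y_u|^j)^{1/j}\le C\{\varepsilon(1+r)\sqrt j+\varepsilon^2j\},\qquad j\ge2. \tag{12}$$

The same bound therefore holds for $Y_U$. We treat the regions of low and high power separately.

**Lemma 2.** *Let $p(\theta)\ge1/2$. Put $q=1-p(\theta)$, $\eta=\eta(\theta)$ and $\omega=\varepsilon(1+\eta)$. Then $\omega\le2\rho$, and*

$$\Delta\ge q\Big(\frac1{80}-C_1\omega\Big),\qquad \Gamma\ge\frac{\varepsilon^2\eta^2}2-C_1q\,\omega .$$

**Proof.** Lemma 1 gives $\omega\le2\rho\le2$ and $1-r^2\ge\varepsilon^2\eta^2$.

Take $j=2+\log(1/q)$, so that $j\le C(1+\eta)^2$. For $Y=Y_U$ or $Y=Y_1$, Hölder's inequality and (12) give

$$E\{(1-a)|Y|\}\le q^{1-1/j}(E|Y|^j)^{1/j}\le Cq(\omega+\omega^2)\le C_1q\,\omega. \tag{13}$$

Since $E\{aY_1\}=-E\{(1-a)Y_1\}$, the bound on $\Gamma$ follows.

Next fix $U=s^2$ with $0\le s\le1/2$. The vectors $Z$ and $Z_{s^2}$ have correlation $s$, and $\eta(s\theta)\ge s\eta+(1-s)z$. Let $g_1,g_2$ be independent standard normal variables. By Borell's inequality (B3),

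$$P(a=0,\ b=0\mid U=s^2)\le P\big(g_1>\eta,\ \ s(g_1-\eta)+\sqrt{1-s^2}\,g_2>(1-s)z\big).$$

Since $\eta\ge0$ and $\Phi$ is log-concave, the overshoot $g_1-\eta$, conditioned on $g_1>\eta$, is stochastically no larger than $|g_1|$. The right side is thus at most

$$q\,P\big(s|g_1|+\sqrt{1-s^2}\,g_2>(1-s)z\big)\le2q\,\Phi(-z/2)\le q/2 .$$

Hence $P(a=0,\ b=1\mid U=u)\ge q/2$ for $u\le1/4$. As $r\le1$,

$$E\{(1-a)b\,U(1-Ur^2)\}\ge\frac q2\int_0^{1/4}u(1-u)\,du>\frac q{80}.$$

Combining this with (11) and (13) completes the proof. □

**Lemma 3.** *Let $p(\theta)<1/2$, and write $\theta=t\theta_0$ with $t>1$ and $p(\theta_0)=1/2$. Then*

$$t^4\Delta\ge I(z)-\rho^2J(z)-C\varepsilon,\qquad t^4\Gamma\ge-t^4(\rho^2t^2-1)_+\Phi(z(1-t))-C\varepsilon,$$

*where*

$$I(z)=2\int_0^1s^3(1-s^2)\big[\Phi(z(1-s))-\tfrac12\big]ds,\qquad J(z)=2\int_1^\infty s^5\,\Phi(z(1-s))\,ds .$$

**Proof.** We have $\|\theta_0\|_W\le\rho\le1$, so $r\le\rho t$. Put $p_s=p(s\theta_0)$. By concavity,

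$$p_s\ge\Phi(z(1-s))\ \text{ for }s\le1,\qquad p_s\le\Phi(z(1-s))\ \text{ for }s\ge1 .$$

Since $z>1.64$, both $t^5\sqrt{p_t}$ and $\int_0^\infty s^3\sqrt{p_s}\,ds$ are bounded by absolute constants. The bound on $\Gamma$ now follows from (11) and $|E\{aY_1\}|\le\varepsilon\sqrt{2p_t}$.

The substitution $u=s^2/t^2$ gives

$$t^4E\{(1-a)b\,U(1-Ur^2)\}=2\int_0^ts^3\big(1-s^2\|\theta_0\|_W^2\big)\,P(a=0,\ b=1\mid U=s^2/t^2)\,ds .$$

For $s\le1$ the probability is at least $p_s-p_t\ge\Phi(z(1-s))-1/2$. For $s>1$ it is at most $p_s$. The expression is therefore at least $I(z)-\rho^2J(z)$.

It remains to bound $E\{(1-a)bY_U\}=E\{bY_U\}-E\{abY_U\}$. Given $U=u$, the vector $\tilde Z_u$ is centered and independent of $(b,Z_u)$. Only the first term of $Y_u$ therefore contributes to $E\{bY_U\}$, and (1) gives

$$t^4|E\{bY_U\}|\le2\varepsilon\int_0^ts^3\sqrt{2p_s}\,ds\le C\varepsilon .$$

Finally, the Cauchy–Schwarz inequality and (12) give $t^4|E\{abY_U\}|\le C\varepsilon t^5\sqrt{p_t}\le C\varepsilon$. □

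**Proof of Theorem 2(c).** By Lemma 1, $\varepsilon\le\rho\le\sqrt{2\kappa}$. In particular $\rho\le1$ if $\kappa_0\le1/2$.

If $p(\theta)\ge1/2$, Lemma 2 shows that both $\Delta$ and $\Gamma+\Delta$ are at least $q(1/80-4C_1\rho)$, where $q>0$. If $p(\theta)<1/2$, Lemma 3 shows that both are at least $t^{-4}(I(1.64)-C\rho)$, where $I(1.64)>0$. These bounds are positive when $\kappa$ is below a sufficiently small absolute constant. □

**Proof of Theorem 3(a).** We show that $\Gamma+\Delta>0$ whenever $z$ exceeds an absolute constant. Recall that $\varepsilon\le1/z$.

Let $p(\theta)\ge1/2$ and put $c_1=1/(320C_1)$. By Lemma 2,

$$\Gamma+\Delta\ge\frac{\varepsilon^2\eta^2}2+q\Big(\frac1{80}-2C_1\omega\Big),$$

which is positive if $\omega<2c_1$. Suppose instead that $\omega\ge2c_1$. For $z>1/c_1$ we then have $\varepsilon\eta\ge c_1$, and so $\eta\ge c_1z$. Since $\omega\le2$,

$$\Gamma+\Delta\ge c_1^2/2-4C_1\Phi(-c_1z),$$

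which is positive for large $z$.

Now let $p(\theta)<1/2$. By Lemma 3,

$$t^4(\Gamma+\Delta)\ge I(z)-J(z)-\sup_{s\ge1}s^4(s^2-1)\Phi(z(1-s))-C/z .$$

The right side depends only on $z$. As $z\to\infty$, we have $I(z)\to1/12$, while the other three terms tend to $0$. □

## Appendix B. Gaussian inequalities

Let $A$ be a Borel set with $0<P(Z\in A)<1$, and let $\eta(\theta)=\Phi^{-1}(P(\theta+Z\in A))$.

**(B1)** If $A$ is convex, then $\eta$ is concave. This is the inequality of Ehrhard (1983), applied to translates of $A$.

**(B2)** For all $\theta_1,\theta_2$, we have $|\eta(\theta_1)-\eta(\theta_2)|\le\|\theta_1-\theta_2\|$. This is the Neyman–Pearson lemma for two Gaussian means.

**(B3)** Let $Z,\tilde Z$ be independent standard normal vectors, let $0\le s<1$, and let $E_1,E_2$ be Borel sets with $P(Z\in E_i)=\Phi(-t_i)$. Then

$$P\big(Z\in E_1,\ sZ+\sqrt{1-s^2}\,\tilde Z\in E_2\big)\le P\big(g_1>t_1,\ sg_1+\sqrt{1-s^2}\,g_2>t_2\big),$$

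where $g_1,g_2$ are independent standard normal variables (Borell, 1985; Mossel and Neeman, 2015).

**(B4)** Let $Y=Z'MZ-\operatorname{tr}M+w'Z$, with $M$ symmetric. For $j\ge2$,

$$(E|Y|^j)^{1/j}\le C\{\sqrt j\,(\|M\|_F+\|w\|)+j\|M\|_{\rm op}\},$$

where $\|M\|_F$ and $\|M\|_{\rm op}$ are the Frobenius and operator norms. For the quadratic part, this follows by integrating the tail bounds of Laurent and Massart (2000, Lemma 1) for the positive and negative parts of $M$. The linear part is Gaussian.
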